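# Degraded Interference Networks Beyond the Sum-Rate: The Boundary of Computable Capacity

Claude

*Autonomous unpublished manuscript*

***Abstract:*** Farsani determined the sum-rate capacity of degraded interference networks for every distribution of messages among transmitters and receivers. We determine how far this result extends for discrete memoryless networks. First, we classify all message configurations. If the transmitter sets of the messages satisfy a nesting condition, the entire capacity region has a computable single-letter formula. For every other fixed configuration, no algorithm approximates the capacity region of all degraded channels. Second, we show that the sum-rate lies on a sharp boundary. Weights that do not increase from stronger to weaker receivers give a computable weighted sum-rate capacity in every configuration. When each message has a transmitter of its own, as in the $K$-user interference channel, every other fixed vector of positive rational weights gives an uncomputable one. For the two-user degraded interference channel with receiver 2 the weaker, $\max(R_1+\mu R_2)$ is thus computable for rational $0<\mu\le1$ and uncomputable for each rational $\mu>1$. The same threshold holds for the cognitive radio channel whose cognitive receiver is the degraded one. The negative results concern channels with unrestricted finite alphabets. They combine a rigidity theorem for codes at low signal-to-noise ratio with the undecidability of subgroup tests.

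## I. INTRODUCTION

An interference network is *degraded* if its receivers can be ordered so that each output is a noisy version of the preceding one. Farsani [1] proved that successive decoding achieves the sum-rate capacity of every such network, whatever the distribution of messages. He treated less-noisy orderings in [2]. For the entire capacity region, [1] gives outer bounds. This leaves two questions. For which distributions of messages does degradedness yield the whole region? For which weights, other than equal ones, does it yield the weighted sum-rate?

The region is known for degraded broadcast channels [3], [4] and for multiple access channels with common messages [5], [6]. It is also known for special degraded interference channels [7], [8], and for cognitive radio channels whose cognitive receiver is the stronger one [9], [10].

On the negative side, Li [11] and Kühne and Yashfe [12] proved undecidability results for network coding and conditional independence. The closest work to ours is that of Wydaeghe [13]. He obtains noncomputable sum capacities for Gaussian interference channels with many users, by relating near-optimal codes to projections and then to nonlocal games. He also reports results of Peng and others on uncomputable sum capacities of discrete two-user channels. Hardness of the sum capacity cannot carry over to degraded discrete networks, where Farsani's formula is computable. Salek and Smith [14] describe the general broadcast region by a single-letter formula with unbounded auxiliary alphabets. We therefore use computability, and not the form of a formula, as the dividing line.

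In Section II, we give the two computable cases: *monotone weights* and *nested configurations*. The first follows quickly from the outer bound of [1], and the second extends the classical superposition argument.

In Section III, we prove the main technical result. For three networks with two transmitters and two receivers, the weighted sum-rate capacity is uncomputable at fixed weights. They are the interference channel, the cognitive radio channel with a weak cognitive receiver, and the network of [1, Example 4]. We build a channel on which every nearly optimal code must pair up its coordinates and exchange bits within each pair. The pairing defines permutations of the time indices. The channel then checks these permutations against a subgroup test of Bowen, Chapman, Lubotzky and Vidick [15], [16].

In Section IV, we show that these three networks are the only obstructions to a computable region. We also classify the weights when each message has its own transmitter.

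Logarithms are natural, and $[n]=\{1,\dots,n\}$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the Frobenius norm.

## II. DEGRADED NETWORKS: THE COMPUTABLE CASES

### II.A) The Model

We consider discrete memoryless networks with
$$(X_1,\dots,X_{K_1})\to Y_1\to Y_2\to\cdots\to Y_{K_2}.$$
The messages $M_m$ are independent. Message $m$ is known to a nonempty set $\Delta_m$ of transmitters and is demanded by a nonempty set of receivers. Its *level* $\ell_m$ is the largest index of these receivers. A receiver can simulate all weaker ones, so only the pairs $(\Delta_m,\ell_m)$ matter. Their list is the *configuration*.

Let $\mathcal C$ be the capacity region under average error. For positive rational weights $\mu_m$, put $C_\mu=\max_{R\in\mathcal C}\sum_m\mu_mR_m$. Fano's inequality and random coding over blocks give
$$C_\mu=\sup\frac1n\sum_m\mu_m I(M_m;Y_{\ell_m}^n).\tag{1}$$
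The supremum is over $n$, independent finite-valued $M_m$, and deterministic encoders. This formula also holds for finite inputs and Gaussian outputs.

***Definition 1:*** *For a fixed configuration, the capacity region is computable if one algorithm approximates it to any requested accuracy in Hausdorff distance, given the alphabets and the rational transition matrix of any degraded channel. Computability of $C_\mu$ for a fixed $\mu$ is defined likewise.*

The following lemma replaces cardinality bounds.

***Lemma 1)*** *Let the channel inputs be functions of prescribed subsets of independent finite variables $V_1,\dots,V_h$. Given $\epsilon>0$, one can compute an integer $b$ from $\epsilon$, $h$ and the output alphabets with the following property. The variables can be replaced by uniform variables on $[b]$, and the functions by functions of the same subsets, so that every $H(Y_\ell|V_\Omega)$, $\Omega\subseteq[h]$, changes by at most $\epsilon$.*

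*Proof of Lemma 1)* Draw $b$ independent samples of each variable, and replace the variable by a uniform choice among its samples. Fix the samples indexed by $\Omega$. The new $p(y_\ell|v_\Omega)$ is an average of terms in $[0,1]$ whose mean is the old one. Two terms are independent unless they share a sample, so the variance is at most $h/b$.

Similarly, the average of the old $H(Y_\ell|V_\Omega=v_\Omega)$ over the sampled $v_\Omega$ has variance at most $(h/b)\ln^2|\mathcal Y_\ell|$. By uniform continuity of entropy, the expected sum of all the changes tends to zero at a computable rate. Some choice of samples does at least as well. ■

### II.B) Monotone Weights

***Definition 2:*** *The weights are monotone if $\ell_m<\ell_{m'}$ implies $\mu_m\ge\mu_{m'}$.*

In this case, number the messages $1,\dots,K$ so that the levels are nondecreasing and the weights are nonincreasing.

***Proposition 1)*** *For every configuration and all monotone weights, $C_\mu$ is computable, and*
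$$C_\mu=\sup\sum_{j=1}^K\mu_jI(V_j;Y_{\ell_j}|V_{j+1},\dots,V_K).\tag{2}$$
*The $V_j$ are independent finite variables, and $X_i$ is a function of $(V_j:i\in\Delta_j)$.*

*Proof of Proposition 1)* Independent codebooks and successive decoding in the order $K,\dots,1$ achieve (2). Conversely, apply [1, Theorem 6] to the message sets $\{1,\dots,j\}$. Up to closure, every achievable rate vector satisfies, for one distribution and all $j$,
$$R_1+\dots+R_j\le\sum_{i\le j}I(V_i;Y_{\ell_i}|V_{i+1},\dots,V_K,Q),$$
where $Q$ is a time-sharing variable. Multiply by $\mu_j-\mu_{j+1}\ge0$, with $\mu_{K+1}=0$, add, and take the best value of $Q$. Lemma 1 reduces the approximation of (2) to a finite search. ■

### II.C) Nested Configurations

Let $L$ be the largest level, and let $\mathbb M_L$ be the set of messages at that level.

***Definition 3:*** *A configuration is nested if both of the following hold:*

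1. *$\ell_m<\ell_{m'}$ implies $\Delta_m\subseteq\Delta_{m'}$.*
2. *$\ell_m=\ell_{m'}<L$ implies $\Delta_m\subseteq\Delta_{m'}$ or $\Delta_{m'}\subseteq\Delta_m$.*

Every configuration with one transmitter or one receiver is nested. In a nested configuration, number the messages outside $\mathbb M_L$ as $1,\dots,r$, so that $\Delta_1\subseteq\dots\subseteq\Delta_r$ and $\ell_1\le\dots\le\ell_r$.

***Proposition 2)*** *The capacity region of a nested configuration is computable. It is the closure of the set of nonnegative rates satisfying*
$$\begin{aligned}
R_j&\le I(V_j;Y_{\ell_j}|V_{j+1},\dots,V_r,V_0,V_{\mathbb M_L},Q),&&j\in[r],\\
\sum_{m\in\Omega}R_m&\le I(V_\Omega,V_0;Y_L|V_{\mathbb M_L\setminus\Omega},Q),&&\emptyset\ne\Omega\subseteq\mathbb M_L,
\end{aligned}\tag{3}$$
*for some independent finite variables $Q$, $V_0$ and $(V_m)$. The input $X_i$ is a function of $Q$ and $(V_m:i\in\Delta_m)$. It may also depend on $V_0$ if transmitter $i$ knows all of $\mathbb M_L$.*

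*Proof of Proposition 2)* Generate an independent codebook for each $V_m$, and one $V_0$-codeword for each tuple of messages in $\mathbb M_L$. The receivers first decode this tuple jointly. A tuple that is wrong exactly on $\Omega$ has fresh codewords $(V_\Omega,V_0)$, which gives the second line of (3). They then decode $r,r-1,\dots$ as far as needed, which gives the first line.

For the converse, let $Q$ be a uniform time index and put
$$U_{r+1}=(Q,M_{\mathbb M_L},Y_L^{Q-1}),\qquad U_j=(U_{j+1},M_j,Y_{\ell_j}^{Q-1}).$$
Expand $I(M_j;Y_{\ell_j}^n|M_{j+1},\dots,M_r,M_{\mathbb M_L})$ over time as a sum of differences of two entropies. By degradedness, the past outputs of weaker receivers can be added to both conditionings without changing them. Keep only $U_{j+1}$ in the first entropy. Fano's inequality then gives, up to a vanishing term,
$$R_j\le I(U_j;Y_{\ell_j,Q}|U_{j+1}).$$
In the same way,
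$$\sum_{m\in\Omega}R_m\le I(U_{r+1};Y_{L,Q}|M_{\mathbb M_L\setminus\Omega},Q).$$

Put $V_m=M_m$ for $m\in\mathbb M_L$. By functional representation [17], we can realize $U_{r+1}$ as a function of $(Q,V_{\mathbb M_L},V_0)$, and $U_j$ as a function of $(U_{j+1},V_j)$, with fresh independent variables. The bounds become (3).

The inputs have the required form. If $j$ is the least index with $i\in\Delta_j$, then $X_{i,Q}$ is a function of $U_j$. By nesting, transmitter $i$ may use every variable on which $U_j$ depends. The remaining transmitters know only messages in $\mathbb M_L$.

Finally, apply Lemma 1 for each value of $Q$. The vector of bounds in (3) is then approximated by the convex hull of a finite computable list, which proves computability. ■

## III. THREE DEGRADED NETWORKS: UNCOMPUTABLE WEIGHTED SUM-RATES

Each of the following networks has two transmitters. Message 1 has level 1 and message 2 has level 2.

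- **IC** (interference channel): $\Delta_1=\{1\}$ and $\Delta_2=\{2\}$.
- **CR** (cognitive radio): $\Delta_1=\{1,2\}$ and $\Delta_2=\{2\}$.
- **CM** (common message, [1, Example 4]): $\Delta_1=\{1\}$ and $\Delta_2=\{1,2\}$. A third message has level 1 and $\Delta_3=\{2\}$.

***Theorem 1)*** *Fix rational weights $\mu_2>\mu_1>0$. For CM, also fix a rational $\mu_3$ with $0<\mu_3<\mu_1$. Then $C_\mu$ is uncomputable for each of IC, CR and CM, even over channels in which $Y_2$ is a function of $Y_1$.*

We normalize $\mu_1=1$ and $\mu_2=1+\lambda$.

For a random vector $\xi\in\{\pm1\}^h$, define the *deficiency*
$$\operatorname{def}(\xi|U)=h\ln2-H(\xi|U).$$
It increases under further conditioning. It is at least the sum of the deficiencies of disjoint groups of coordinates, even if $U$ chooses the groups. Pinsker's inequality therefore gives
$$\mathbb E\big|\mathbb E[\xi|U]\big|^2\le2\operatorname{def}(\xi|U).\tag{4}$$

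### III.A) Subgroup Tests and Port Labels

A *subgroup test* [15] has a finite set $\mathcal G$ of free generators and finitely many challenges, each with positive probability. A challenge is a finite set of words together with a rule that accepts some of its subsets.

Permutations $(\sigma_g)_{g\in\mathcal G}$ of $[n]$ define an action $w\mapsto\sigma_w$ of the free group. A point *passes* a challenge if the set of challenge words fixing it is accepted. We call the point *accepted* if it passes every challenge. We use the following result.

**Undecidability of subgroup tests** ([15, Theorems 7.3 and 7.4], [16, Theorem 1.1]). *An algorithm maps each Turing machine to a subgroup test with these properties. If the machine halts, some finite action has all its points accepted. Otherwise, there is $\epsilon_0>0$ such that, in every finite action, at least a fraction $\epsilon_0$ of the points are not accepted.*

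Fix a test and an integer $k\ge2$. Let $\mathbb B$ be a ball of positive radius in the free group, centered at the identity $1$, that contains all challenge words. A *letter* is a tuple $x=(x_w)_{w\in\mathbb B}$ with $x_w=(u_w,c_w)\in\{\pm1\}^k\times[|\mathbb B|]$, subject to two conditions:

1. $c_w=c_1$ implies $u_w=u_1$.
2. The set $\{w:c_w=c_1\}$ passes every challenge.

We call $u=u_1$ the *identifier* of the letter. We may assume that letters exist, since otherwise the machine does not halt.

For $g\in\mathcal G$, define the records $\mathrm{out}_g(x)=(x_{wg})_w$ and $\mathrm{in}_g(x)=(x_w)_w$. In both, $w$ ranges over the words with $w,wg\in\mathbb B$. Number all pairs (generator, record) injectively by $1,\dots,\kappa$. Let $f_g(x)$ and $f'_g(x)$ be the numbers of $(g,\mathrm{out}_g(x))$ and $(g,\mathrm{in}_g(x))$.

A letter has $d=4|\mathcal G|$ *ports*. The ports $(g,1),\dots,(g,4)$ carry the integer *labels*
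$$f_g,\qquad-f'_g,\qquad3\kappa-f_g,\qquad-(3\kappa-f'_g).\tag{5}$$
The labels of every letter sum to zero. A block $x(1),\dots,x(n)$ has $P=nd$ ports, and we write $\omega_p$ for the label of port $p$. A pair of ports $\{p,q\}$ is *balanced* if $\omega_p+\omega_q=0$.

***Lemma 2)***

*(a) Suppose an action on $[n]$ has all points accepted. Then there is a perfect matching of the ports such that every sequence of identifiers extends to a block of letters in which all matched pairs are balanced.*

*(b) Consider a random block of letters and a matching of its ports determined by a variable $U$. Suppose that $\operatorname{def}(u(1),\dots,u(n)|U)\le n$. Suppose also that the expected number of ports outside balanced matched pairs is at most $\epsilon n$. Then some action has an accepted fraction at least $1-C(\epsilon+1/k)$, where $C$ depends only on the test.*

*Proof of Lemma 2)* (a) Join $i$ to $\sigma_wi$ whenever $w\in\mathbb B$ and $\sigma_wi\ne i$. This graph has degree less than $|\mathbb B|$, so it has a proper coloring $c$ with $|\mathbb B|$ colors. Put $x_w(i)=(u(\sigma_wi),c(\sigma_wi))$. Match $(i,g,1)$ with $(\sigma_gi,g,2)$, and $(i,g,3)$ with $(\sigma_gi,g,4)$.

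(b) Set $\sigma_gi=j$ when $(i,g,1)$ is matched with $(j,g,2)$. Extend each $\sigma_g$ to a permutation depending only on $U$. By (5), if $(i,g,1)$ lies in a balanced matched pair, then $\mathrm{out}_g(x(i))=\mathrm{in}_g(x(\sigma_gi))$. Induction on word length gives
$$x_w(i)=x_1(\sigma_wi)\quad\text{for all }w\in\mathbb B,\tag{6}$$
except at an expected number $O(\epsilon n)$ of points, with a constant depending on $\mathbb B$.

For fixed $w$, let $n_w$ count the points with $\sigma_wi\ne i$ and $u(\sigma_wi)=u(i)$. Specifying these points costs at most $n\ln2$, and then at least $n_w/2$ identifiers are determined by the others. Hence $\frac12k\ln2\cdot\mathbb En_w\le n\ln2+n$, so $\mathbb En_w\le5n/k$.

At a point that satisfies (6) and has no such coincidence, $\{w:c_w=c_1\}=\{w\in\mathbb B:\sigma_wi=i\}$. That point is accepted. Averaging over $U$ finishes the proof. ■

### III.B) The Channel

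For a small rational $\gamma>0$, put
$$N=2^{\lceil\gamma^{-3}\rceil},\qquad\gamma^\circ=\gamma-\frac{\lambda\gamma^2}4,\qquad\rho=\frac{\lambda\gamma}4(1+\gamma^{1/4}),\qquad\beta(\omega)=\gamma^{7/12}k^\omega.$$
We call $\gamma$ *admissible* if $\gamma<1$, $\gamma^\circ>0$ and $\beta(3\kappa)<1/2$. Let $N'=N$ for IC and CM, and $N'=1$ for CR.

Let $\mathfrak d(\beta)$ be the deficiency of a sign with mean $\beta$. Define $\beta^\circ(\omega)>0$ by
$$\mathfrak d(\beta(\omega))+\mathfrak d(\beta^\circ(\omega))=\mathfrak d(1/2).$$

In one channel use, transmitter 1 sends a letter $x$. For each port it also sends two arrays $\mathbf a,\mathbf y\in\{\pm1\}^{N\times N'}$ and two signs $r,r^\circ$. For each port, transmitter 2 sends an address $(t,t')\in[N]\times[N']$ and a sign $\varepsilon$. At each port the channel forms
$$a=\mathbf a[t,t'],\qquad y=\varepsilon\,\mathbf y[t,t'],\qquad z=\frac{a+y}2,\qquad e=\frac{a-y}2.$$
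It produces three outputs with standard Gaussian noises,
$$B=\sqrt\gamma\,z+Z_1,\qquad B^\circ=\sqrt{\gamma^\circ}\,re+Z_2,\qquad F=\sqrt\rho\,y+Z_3.$$
It also produces two signs $G$ and $G^\circ$ with means $\beta(\omega)ay$ and $\beta^\circ(\omega)r^\circ$, where $\omega$ is the label of the port. All these outputs are independent given the inputs. Write $O=(B,B^\circ,F,G,G^\circ)$.

Let $A$ list the identifier $u$ and all *unaddressed* entries of the arrays $\mathbf a$, in lexicographic order and with no marks for the omitted entries. It is a string of fixed length $L_A=k+d(NN'-1)$. Collecting all ports, the receivers observe
$$Y_1=(t,A,O),\qquad Y_2=\begin{cases}(t,B)&\text{for IC and CR},\\B&\text{for CM}.\end{cases}$$
The Gaussian outputs are quantized in Subsection III.E.

From now on, $a,y,t,u,A,O$ and the other symbols refer to a whole block, and $X$ denotes all messages and inputs. For a function $W$ of $X$, put
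$$J(W)=(1+\lambda)I(W;B)+I(X;O|W).\tag{7}$$

A *reference pair* consists of two ports $p,q$ with labels $\omega,-\omega$. Its variables $a_p,a_q$, its signs $r,r^\circ$, and one further sign $s$ are independent and uniform, and
$$y_p=sa_q,\qquad y_q=sa_p,\qquad W=s.$$
Let $J^*$ be half the minimum of (7) for a reference pair over $|\omega|\le3\kappa$. Define
$$C^*=C_0+dJ^*,\qquad C_0=L_A\ln2+\mu'd\ln N,$$
where $\mu'=\mu_2$ for IC and CR, and $\mu'=\mu_3$ for CM. The number $C^*$ can be computed to any accuracy from the test, $k$ and $\gamma$.

### III.C) Achievability

***Lemma 3)*** *If some finite action has all points accepted, then $C_\mu\ge C^*$ for every $k\ge2$ and every admissible $\gamma$.*

*Proof of Lemma 3)* Use the block and the matching of Lemma 2(a). Let $M_1$ consist of independent uniform identifiers, arrays $\mathbf a$ and signs $r,r^\circ$. Draw independent uniform $t_p$, and one uniform sign $s$ for each matched pair. For IC and CR, let $M_2=(t,s)$. For CM, let $M_2=s$ and $M_3=t$.

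Let $q$ be the partner of $p$. For IC and CM, set
$$\mathbf y_p[i,j]=\mathbf a_q[j,i],\qquad t'_p=t_q,\qquad\varepsilon_p=s.$$
For CR, set $\mathbf y_p\equiv1$ and $\varepsilon_p=sa_q$, which transmitter 2 knows. In each case $y_p=sa_q$.

The string $A$ is uniform and independent of $(t,s,a,r,r^\circ)$, and it determines the labels. Given $(t,A)$, the matched pairs are therefore independent reference pairs. Code over copies of the block, and decode $M_2$, then $M_3$ if present, then $M_1$. The weighted sum per block is at least $nC_0+PJ^*$. ■

### III.D) Converse

The strong receiver does not see the addressed entries $a$ in $A$. The next lemma shows that a good code must nevertheless keep them nearly uniform.

***Lemma 4)*** *There is $c\in(0,1]$, depending only on the weights, with the following property. For any messages and encoders in (1), with $W=(M_2,t)$,*
$$\sum_m\mu_mI(M_m;Y_{\ell_m})\le nC_0+J(W)-c\operatorname{def}(a,u|W)+\gamma^3P.$$

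*Proof of Lemma 4)* For IC and CR, put $V=M_1$ and $W^+=W$. For CM, put $V=(M_1,M_2)$ and $W^+=(M_2,M_3)$. Then $V$ determines the letters and arrays, and $W^+$ determines the addresses. Let $\widetilde W^+$ be a conditionally independent copy of $W^+$ given $V$. Define
$$\delta_t=P\ln N-H(t|V),\qquad\delta_A=\operatorname{def}(A|W^+),\qquad\delta_0=I(V;W^+|\widetilde W^+).$$
We first claim that the weighted sum is at most
$$nC_0+J(W)-c(\delta_t+\delta_A+\delta_0).\tag{8}$$

For IC and CR, we have
$$\begin{aligned}
I(M_2;Y_2)&\le H(t)-H(t|M_2)+I(W;B),\\
I(M_1;Y_1)&\le I(M_1;Y_1|M_2)\le H(t|M_2)+H(A|W)+I(X;O|W).
\end{aligned}$$
Here $H(t|M_2)=I(V;W)$, which bounds both $\delta_0$ and $I(V;t)$. So (8) holds with $c=\min(1,\lambda/2)$.

For CM, the weighted sum is at most
$$\mu_2I(W;B)+\mu_3I(X;Y_1|M_2)+(1-\mu_3)I(X;Y_1|W^+).$$
The second information is at most $H(t|M_2)+nL_A\ln2+I(X;O|W)$. The third is at most $H(A|W^+)+I(X;O|W)$. Also $H(t|M_2)=H(t|V)$ and $\delta_0=0$. So (8) holds with $c=\min(\mu_3,1-\mu_3)$.

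Now let $\widetilde A$ be the string formed from the same arrays with the addresses of $\widetilde W^+$. Then
$$\operatorname{def}(\widetilde A|W^+,\widetilde W^+)\le\delta_A+\delta_0.$$
The identifiers, and every $a_p$ with $t_p\ne\widetilde t_p$, are distinct coordinates of $\widetilde A$. Let $n_c$ count the ports with $t_p=\widetilde t_p$. Describing $\widetilde t$ by this set of ports and its other coordinates gives
$$P\ln N-\delta_t\le H(\widetilde t|t)\le P\ln2+(P-\mathbb En_c)\ln N.$$
Hence $\ln2\cdot\mathbb En_c\le\delta_t+\gamma^3P$. It follows that
$$\operatorname{def}(a,u|W)\le\operatorname{def}(a,u|W^+,\widetilde W^+)\le\delta_A+\delta_0+\delta_t+\gamma^3P.$$
Substitute this in (8). ■

In the rest of this subsection and in the Appendix, the test and $k$ are fixed and $\gamma\to0$. All estimates are uniform in $n$ and in the code. Constants in $O(\cdot)$ depend only on the weights, once $\gamma$ is small enough in terms of the test and $k$.

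Embed $B$ in the process $B_\tau=\tau z+Z_\tau$, where $Z_\tau$ is a standard Brownian motion in $\mathbb R^P$ and $B_\gamma=\sqrt\gamma B$. For $\tau\le\gamma$, $B_\tau$ is a degraded version of $B$. For a vector function $f$ of $X$, put $m^f_\tau=\mathbb E[f|W,B_\tau]$.

***Lemma 5)*** *Put $\delta=\operatorname{def}(a,u|W)$, and suppose that $J(W)-\gamma^{1/4}\delta\ge(J^*-2\gamma^3)P$. Then:*

1. *$\delta=O(\gamma^2)P$ and $\mathbb E|z|^2=(\frac12+o(1))P$.*
2. *Uniformly for $0\le\tau\le\gamma/2$, $\ \mathbb E|m^e_\tau|^2=o(\gamma)P$ and $\mathbb E|m^z_\tau|^2=(\frac\tau2+o(\gamma))P$.*
3. *$\operatorname{def}(G|W,B)=O(\gamma^{7/3})P$.*

***Lemma 6) Rigidity.*** *Suppose items 1 and 2 of Lemma 5 hold. Then there is $\tau\in[\gamma/4,\gamma/2]$ such that $U=(W,B_\tau)$ determines an involution $\pi$ of the ports and signs $s_p=s_{\pi(p)}$ with*
$$\mathbb E\,\#\{p:y_p\ne s_pa_{\pi(p)}\}=o(P).$$

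The proofs of Lemmas 5 and 6 are in the Appendix.

***Lemma 7)*** *Suppose $\gamma$ is sufficiently small in terms of the test, the weights and $k$. If $C_\mu\ge C^*$, then some finite action has an accepted fraction at least $1-C'/k$, where $C'$ depends only on the test and the weights.*

*Proof of Lemma 7)* By (1), some code has weighted sum at least $nC^*-\gamma^3P$. Once $\gamma^{1/4}\le c$, Lemma 4 gives the hypothesis of Lemma 5. Take $U$ and $\pi$ from Lemma 6. Then $\operatorname{def}(G|U)=O(\gamma^{7/3})P$.

We first exclude fixed points. By (4) and Cauchy–Schwarz,
$$\mathbb E\sum_p\big|\mathbb E[k^{\omega_p}a_py_p|U]\big|\le\gamma^{-7/12}\sqrt{2P\operatorname{def}(G|U)}=o(P).$$
If $\pi(p)=p$, the term for $p$ is at least $k^{-3\kappa}-2k^{3\kappa}\Pr(y_p\ne s_pa_p|U)$. So the expected number of fixed points is $o(P)$.

Next consider the two-element orbits $\{p,q\}$. The deficiency of $(G_p,G_q)$ is at least that of the product $G_pG_q$. Therefore
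$$\mathbb E\sum_{\{p,q\}}\big|\mathbb E[k^{\omega_p+\omega_q}a_py_pa_qy_q|U]\big|\le\gamma^{-7/6}\sqrt{2P\operatorname{def}(G|U)}=O(P).$$
By Lemma 6, $a_py_pa_qy_q=1$ for all but an expected $o(P)$ pairs. The labels are bounded independently of $\gamma$, so
$$\mathbb E\sum_{\{p,q\}}k^{\omega_p+\omega_q}=O(P).$$

For integers $j\ge1$ we have $j\le k^{j-1}$. Hence the positive parts of the numbers $\omega_p+\omega_q$ have expected total $O(P/k)$. All labels in the block sum to zero, so the negative parts have expected total $O(P/k)+o(P)$. Thus all but an expected $O(P/k)$ ports lie in balanced pairs.

Finally, $\operatorname{def}(u|U)\le\delta+\gamma P/2\le n$ for small $\gamma$. Apply Lemma 2(b). ■

### III.E) Completion of the Reduction

*Proof of Theorem 1)* Suppose $C_\mu$ were computable for rational finite channels in which $Y_2$ is a function of $Y_1$. We first show that it could then be computed for the channel of Subsection III.B.

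Quantize each Gaussian output by a finite partition into dyadic intervals, using the same partition at both receivers. Denote quantization by brackets. Each information in (1) decreases by at most $I(X;Y_\ell|[Y_\ell])$. Compare each conditional output law with that of pure noise in the same cell. This bounds the loss by $3nd$ times
$$\max_\theta\Big\{D\big(\mathcal N(\theta,1)\,\|\,\mathcal N(0,1)\big)-D\big([\mathcal N(\theta,1)]\,\|\,[\mathcal N(0,1)]\big)\Big\},$$
where $\theta$ ranges over the finitely many signal values. This quantity is computable and tends to zero under refinement.

Next round the law of $Y_1$ to rationals within total variation $\epsilon\le1/2$, keeping $Y_2$ the same function of $Y_1$. By coupling and Fano's inequality, each information changes by at most $2n(h_2(\epsilon)+\epsilon\ln|\mathcal Y_1|)$, where $h_2$ is the binary entropy. Both errors per channel use are independent of $n$, which proves the claim.

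Given a Turing machine, form its subgroup test. Run through all $k$, all admissible rational $\gamma$ and all accuracies, and stop when $C_\mu<C^*$ is certified. If the machine halts, Lemma 3 shows that this search never stops. If it does not halt, choose $k>C'/\epsilon_0$. Lemma 7 then gives $C_\mu<C^*$ for small $\gamma$, so the search stops. Running the machine in parallel with the search decides the halting problem, a contradiction. ■

## IV. GENERAL DEGRADED NETWORKS: THE CLASSIFICATION

### IV.A) The Capacity Region

***Theorem 2)*** *For a fixed configuration, the capacity region of degraded discrete memoryless networks is computable if and only if the configuration is nested. In that case it is given by (3).*

*Proof of Theorem 2)* Proposition 2 gives one direction. For the other, we find one of the three networks of Section III inside the configuration.

Suppose condition 1 of Definition 3 fails for $m,m'$. Choose transmitters $i\in\Delta_m\setminus\Delta_{m'}$ and $j\in\Delta_{m'}$. These two messages and transmitters form IC if $j\notin\Delta_m$, and CR otherwise.

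Suppose condition 1 holds and condition 2 fails for $m,m'$. Choose $i\in\Delta_m\setminus\Delta_{m'}$ and $j\in\Delta_{m'}\setminus\Delta_m$. Any message of level $L$ is known to both transmitters, and the three messages form CM.

Give all other transmitters trivial alphabets. Give the receivers up to index $\ell_m$ the strong output of the small network, and give the others its weak output. The projection of the capacity region onto the chosen messages is then the region of the small network. Indeed, in any code the other messages can be fixed at their best values, and conversely they can be given rate zero. Computability of the region would contradict Theorem 1. ■

### IV.B) The Weighted Sum-Rate

***Theorem 3)*** *Fix a configuration in which, for every message, some transmitter knows that message and no other. Fix positive rational weights. Then $C_\mu$ is computable over degraded discrete memoryless networks if and only if the weights are monotone. In that case it is given by (2).*

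*Proof of Theorem 3)* Proposition 1 gives one direction. If the weights are not monotone, choose $m,m'$ with $\ell_m<\ell_{m'}$ and $\mu_m<\mu_{m'}$. Embed IC as above, using a private transmitter of each of these two messages. No other message affects the outputs, so $C_\mu$ equals the weighted sum-rate capacity of IC. Apply Theorem 1. ■

***Example 1;*** For the $K$-user degraded interference channel of [1, Example 3], with fixed positive rational weights, $\max\sum_j\mu_jR_j$ is computable exactly when $\mu_1\ge\dots\ge\mu_K$. The sum-rate meets all of these conditions with equality.

***Remarks 1:***

1. In the uncomputable cases, no algorithm achieves even a fixed additive error. Grouping $b$ channel uses into one preserves degradedness and multiplies the region by $b$. A fixed error would therefore give arbitrary accuracy.
2. These cases admit no formula that optimizes entropies over a computable number of channel uses, with computably bounded auxiliary alphabets and factorized distributions. Such a formula could be evaluated on a grid.
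3. The alphabets grow with the subgroup test. The theorems make no claim about one fixed channel or about scalar Gaussian networks.

## CONCLUSION

Degradedness yields a computable capacity region exactly for nested configurations. Farsani's sum-rate formula extends to all monotone weights in every configuration, and the $K$-user interference channel shows that no other assignment of positive rational weights to the levels works for all configurations. We have not classified every individual pair of a non-nested configuration and a non-monotone weight vector. When all transmitters of some message also know other messages, further computable directions can occur.

## APPENDIX

### Estimation Facts

Let $S^{fg}_\tau=\operatorname{Cov}(f,g|W,B_\tau)$ and $\bar m^f_\tau=\mathbb E[m^f_\tau|X]$. Put
$$\varphi(\tau)=\mathbb E|m^z_\tau|^2,\qquad v_p=\mathbb Ez_p^2,\qquad v=\sum_pv_p.$$
The posterior is the prior tilted by $\exp(B_\tau\cdot z-\tau|z|^2/2)$. Hence the Jacobian of $m^f_\tau$ with respect to $B_\tau$ is $S^{fz}_\tau$. We use the I-MMSE formula [18] and the filtering identity of stochastic localization (see [19]):
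$$I(X;B_\tau|W)=\frac12\int_0^\tau(v-\varphi),\qquad\frac d{d\tau}\mathbb E|m^f_\tau|^2=\mathbb E\|S^{fz}_\tau\|^2.\tag{A1}$$

Let $\widetilde X$ be a fresh sample from the posterior given $(W,B_\tau)$. We claim that
$$I(X;\widetilde X|W)\le\tau\varphi(\tau).\tag{A2}$$
Condition on $W$. Compare the law of $(X,\widetilde X,B_\tau)$ with the law in which $X,\widetilde X$ are independent and $B_\tau\sim\mathcal N(\tau(z+\widetilde z),\tau I)$. The log-likelihood ratio is
$$\tau\,z\cdot\widetilde z-\ln\frac{p(B_\tau)}{p_0(B_\tau)},$$
where $p$ is the density of $B_\tau$ and $p_0$ is that of pure noise. Its mean is at most $\tau\,\mathbb E[z\cdot\widetilde z]=\tau\varphi(\tau)$. Data processing gives (A2).

Since $\bar m^a_\tau=\mathbb E[\widetilde a|X]$, inequalities (4) and (A2) give
$$\mathbb E|\bar m^a_\tau|^2\le2\delta+2\tau\varphi(\tau).\tag{A3}$$

### Proof of Lemma 5

Put
$$J_0=\frac{\gamma^\circ}2+\Big(\frac\lambda{16}-\frac18\Big)\gamma^2+\frac12\ln(1+\rho)+\mathfrak d(1/2).$$

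*Step 1: the reference value.* Take a centered vector with a fixed finite distribution, and scale its coordinates by amplitudes $O(\sqrt\gamma)$. If the resulting covariance is $S$, its mutual information in standard Gaussian noise is
$$\tfrac12\operatorname{tr}S-\tfrac14\|S\|^2+O(\gamma^3).$$
This is the second-order expansion of [20]. The remainder has the stated order because the information is smooth and even in the amplitudes.

In a reference pair, $z_q=sz_p$ has variance $1/2$. Given $s$, the variables $y_p,y_q$ are uncorrelated, and all four $z$–$y$ covariances have modulus $1/2$. Each $re$ has variance $1/2$ and is uncorrelated with the other signals. Hence
$$\begin{aligned}
I(s;B)&=\gamma^2/8+O(\gamma^3),\\
I(X;B,B^\circ,F|s)&=\tfrac12(\gamma+\gamma^\circ+2\rho)-\tfrac14\big(\tfrac32\gamma^2+2\rho^2+2\gamma\rho\big)+O(\gamma^3).
\end{aligned}$$

The signals remain centered given $s$ and $a_pa_q$. The same expansion therefore gives $I(a_pa_q;B,B^\circ,F|s)=O(\gamma^2)$. By (4), the posterior mean of $a_py_p=a_qy_q$ has mean square $O(\gamma^2)$.

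The signs $G^\circ$ are uniform and independent of the other outputs. Bounding relative entropy by $\chi^2$, the deficiency of $(G_p,G_q)$ given $(s,B,B^\circ,F)$ is at most
$$\big(\beta(\omega)^2+\beta(-\omega)^2\big)O(\gamma^2)+\beta(\omega)^2\beta(-\omega)^2=O(\gamma^{7/3}).$$
Adding the terms of (7) and halving gives
$$J^*\ge J_0-\frac\lambda{16}\gamma^{9/4}-O(\gamma^{7/3}).\tag{A4}$$

*Step 2: the weak receiver.* Define
$$\alpha(\tau)=\mathbb E|m^a_\tau|^2,\qquad\psi(\tau)=\mathbb E|m^y_\tau|^2,\qquad\Psi=\psi(\gamma).$$
Both functions are nondecreasing. Also define
$$\zeta(\tau)=2\delta+\tau v-\alpha(\tau),\qquad\chi(\tau)=\mathbb E|m^a_\tau-(m^y_\tau-\bar m^y_\tau)|^2,\qquad T=\int_0^\gamma(2\zeta+\chi).$$
By (4) and (A1), $\zeta\ge0$. The Gaussian Poincaré inequality, applied given $X$, yields
$$\mathbb E|m^y_\tau-\bar m^y_\tau|^2\le\tau\,\mathbb E\|S^{yz}_\tau\|^2=\tau\psi'(\tau).$$
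Expanding $\chi$ and using $2m^z=m^a+m^y$, we obtain
$$4\varphi\le2\alpha+(\tau\psi)'-\chi+2\,\mathbb E[\bar m^a\cdot\bar m^y].$$
The last term is at most $\gamma^{-1/2}\mathbb E|\bar m^a|^2+\gamma^{1/2}\Psi$. Use (A3) and $2\varphi\le\alpha+\psi\le2\delta+\gamma P+\Psi$, and integrate:
$$4\int_0^\gamma\varphi\le\gamma^2v+\gamma\Psi-T+O(\mathcal E),\qquad\mathcal E=\gamma^{1/2}\delta+\gamma^{3/2}\Psi+\gamma^{5/2}P.$$

Now $I(W;B)=I(X;B)-I(X;B|W)$, and $I(X;B)\le\frac12\sum_p\ln(1+\gamma v_p)$. With (A1), this gives
$$I(W;B)\le\frac18(\gamma^2v+\gamma\Psi-T)-\frac{\gamma^2}4\sum_pv_p^2+O(\mathcal E).\tag{A5}$$

*Step 3: the strong receiver.* The outputs are independent given $X$, so
$$J(W)\le\lambda I(W;B)+I(X;B,B^\circ)+I(X;F|W,B)+I(X;G,G^\circ|W,B).$$
Put $\Gamma=\operatorname{def}(G|W,B)$. Since $z_p^2+e_p^2=1$, the Gaussian entropy bound gives
$$I(X;B,B^\circ)\le\frac{\gamma^\circ P}2+\frac{\lambda\gamma^2v}8-\frac{\gamma^2}4\sum_p\big(v_p^2+(1-v_p)^2\big)+O(\gamma^3)P.$$
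The same bound and concavity give
$$I(X;F|W,B)\le\frac P2\ln(1+\rho)-\frac{\rho\Psi}{2(1+\rho)}.$$
By the choice of $\beta^\circ$, we have $I(X;G,G^\circ|W,B)\le\mathfrak d(1/2)P-\Gamma$. Combining these bounds with (A5),
$$J(W)\le J_0P-\frac\lambda8\big(\gamma^{5/4}\Psi+T\big)-\frac{\gamma^2}2\sum_p\big(v_p-\tfrac12\big)^2-\Gamma+O(\mathcal E).$$

*Step 4: near equality.* Compare this with the hypothesis and (A4). For small $\gamma$,
$$\frac\lambda8\gamma^{5/4}\Big(\Psi-\frac{\gamma P}2\Big)+\frac\lambda8T+\frac{\gamma^2}2\sum_p\big(v_p-\tfrac12\big)^2+\Gamma+\frac{\gamma^{1/4}\delta}2\le O\big(\gamma^{7/3}P+\gamma^{3/2}\Psi\big).\tag{A6}$$
It follows first that $\Psi=O(\gamma)P$, so the right side is $O(\gamma^{7/3})P$. Then
$$\Psi\le\big(\tfrac12+O(\gamma^{1/12})\big)\gamma P,\qquad T=O(\gamma^{9/4})P,\qquad v=\big(\tfrac12+O(\gamma^{1/8})\big)P,\qquad\delta=O(\gamma^2)P.$$
This proves item 1.

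Choose $\tau_1\in[(1-\gamma^{1/12})\gamma,\gamma]$ with $\zeta(\tau_1)+\chi(\tau_1)=O(\gamma^{7/6})P$. At $\tau_1$, both $\alpha$ and $\mathbb E|m^y-\bar m^y|^2$ equal $(\frac12+O(\gamma^{1/12}))\gamma P$. Moreover,
$$\Psi\ge\psi(\tau_1)=\mathbb E|m^y_{\tau_1}-\bar m^y_{\tau_1}|^2+\mathbb E|\bar m^y_{\tau_1}|^2.$$
So the first term of (A6) is at least $-O(\gamma^{7/3})P$, which proves item 3.

The same display gives $\mathbb E|\bar m^y_{\tau_1}|^2=o(\gamma)P$, and hence $\mathbb E|m^e_{\tau_1}|^2=o(\gamma)P$. By monotonicity, this holds at all earlier times. Finally, $\alpha$ is nondecreasing, $\zeta\ge0$ and $\int_0^\gamma\zeta=o(\gamma^2)P$. These facts imply $\alpha(\tau)=(\tau/2+o(\gamma))P$ uniformly. Item 2 follows from $m^z=m^a-m^e$. ■

### Proof of Lemma 6

Write $f\approx g$ when the expected squared norm of $f-g$ is $o(P)$.

*Step 1: the posterior covariance hardly depends on the noise.* By (A1) and item 2, the averages of $\mathbb E\|S^{zz}_\tau\|^2$ and $\mathbb E\|S^{ez}_\tau\|^2$ over $[\gamma/4,\gamma/2]$ are $(\frac12+o(1))P$ and $o(P)$. Add to the first quantity a multiple of the second that grows sufficiently slowly as $\gamma\to0$. Choose a time $\tau$ at which this sum is at most its average. At that time, writing $S=S^{zz}_\tau$ and dropping $\tau$ from the notation,
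$$\mathbb E\|S\|^2\le\big(\tfrac12+o(1)\big)P,\qquad S^{ez}\approx0,\qquad S^{az}\approx S.$$

Given $X$, expand $m^z$ in Hermite polynomials of the normalized noise. Let $b_j$ be the expected squared norm of the part of degree $j$. Then
$$\sum_jb_j=\varphi(\tau),\qquad\sum_jjb_j=\tau\,\mathbb E\|S\|^2.$$
By (A3) and item 2, $b_0=\mathbb E|\bar m^z|^2=o(\gamma)P$. Subtracting the two sums gives $\sum_{j\ge2}jb_j=o(\gamma)P$. With $\bar S=\mathbb E[S|X]$, this last sum equals $\tau\,\mathbb E\|S-\bar S\|^2$. Thus
$$S\approx\bar S,\qquad\mathbb E\|S\|^2=\big(\tfrac12+o(1)\big)P.\tag{A7}$$
The part of degree one is $\sqrt\tau\,\bar S$ applied to the normalized noise.

*Step 2: large eigenvalues are negligible.* Let $\Pi$ be an orthogonal projection of rank $r$. For uniform $\xi\in\{\pm1\}^P$, Gaussian linearization of the square gives $\mathbb E\exp(\theta|\Pi\xi|^2)\le(1-2\theta)^{-r/2}$. The variational formula for relative entropy then gives
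$$\mathbb E|\Pi\xi|^2\le\theta^{-1}\operatorname{def}(\xi|U)+(1+2\theta)\,\mathbb Er,\qquad0<\theta\le\tfrac14,\tag{A8}$$
for any $\xi\in\{\pm1\}^P$ and any $\Pi$ determined by $U=(W,B_\tau)$.

Put $h=\gamma^{1/8}$. Let $\Pi_0,\Pi_1,\Pi_2$ be the spectral projections of $S^{aa}$ on $[0,1+h]$, $(1+h,1/h]$ and $(1/h,\infty)$. Let $r_j$ be their ranks. We have $\operatorname{def}(a|U)=O(\gamma)P$ and $\mathbb E|\Pi_ja|^2\ge\mathbb E\operatorname{tr}(\Pi_jS^{aa})$. Applying (A8) with $\theta=h/4$ and with $\theta=1/4$ gives, respectively,
$$\mathbb Er_1=O(\gamma^{3/4})P,\qquad\mathbb Er_2=o(\gamma)P.$$

By Bessel's inequality, $S^{za}\Pi_1(S^{aa})^{-1}\Pi_1S^{az}\preceq S$, where the inverse is taken on the range of $\Pi_1$. The left side has rank at most $r_1$, so its trace is at most $\sqrt{r_1}\|S\|$. Hence
$$\mathbb E\|\Pi_1S^{az}\|^2\le h^{-1}\,\mathbb E\big[\sqrt{r_1}\|S\|\big]=O(\gamma^{1/4})P.$$

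For $\Pi_2$, let $B'_\tau$ be a second observation of $X$ with independent noise. Let $\widetilde X$ be a posterior sample given $(W,B'_\tau)$. By (A2) and data processing, $\operatorname{def}(\widetilde a|U)=O(\gamma^2)P$. The new noise is independent of $(X,\Pi_2)$. Keeping only the Hermite part of degree one, and then using Jensen's inequality and (A8), we get
$$\tau\,\mathbb E\|\Pi_2\bar S\|^2\le\mathbb E\big|\Pi_2\,\mathbb E[z|W,B'_\tau]\big|^2\le2\,\mathbb E|\Pi_2\widetilde a|^2+2\,\mathbb E|m^e|^2=o(\gamma)P.$$
So $\Pi_2S^{az}\approx0$ as well. Therefore the matrix $\Theta=S^{za}\Pi_0$ satisfies $\Theta\approx S$.

*Step 3: the code is close to a projection.* Put $\hat z=z-m^z$ and $\hat a=a-m^a$. On the range of $\Pi_0$ we have $S^{aa}\preceq(1+h)I$. Hence, by item 1 and (A7),
$$\mathbb E|\hat z-\Theta\hat a|^2\le\mathbb E\operatorname{tr}S-(1-h)\,\mathbb E\|\Theta\|^2\le o(P).$$

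We have $S-\Theta\Theta^{\mathsf T}=\mathbb E[\hat z(\hat z-\Theta\hat a)^{\mathsf T}|U]$. By Cauchy–Schwarz, its expected trace norm is $o(P)$. The same holds for $\Theta\Theta^{\mathsf T}-S^2$, since $\Theta\approx S$. The eigenvalues $\nu$ of $S$ therefore satisfy $\mathbb E\sum|\nu-\nu^2|=o(P)$.

For $\nu\ge0$, $\operatorname{dist}(\nu,\{0,1\})^2\le|\nu-\nu^2|$. Rounding the eigenvalues thus gives an orthogonal projection $\Lambda$, determined by $U$, with $\Lambda\approx S\approx\Theta$.

Marton's inequality [21] couples any law on $\{\pm1\}^P$ with the uniform law at expected Hamming distance at most $\sqrt{PD/2}$, where $D$ is their relative entropy. Apply it given $U$. We obtain a uniform $a^*$, independent of $U$, with $a^*\approx a$. Then
$$z\approx\hat z\approx\Theta\hat a\approx\Lambda\Pi_0\hat a\approx\Lambda\Pi_0a^*\approx\Lambda a^*.$$
The third relation uses the bound on $S^{aa}\Pi_0$. The fourth uses $m^a\approx0$ and the fact that $\Lambda\Pi_0$ is a contraction. The fifth uses $\Lambda(I-\Pi_0)=(\Lambda-\Theta)(I-\Pi_0)\approx0$. Since $y=2z-a$,
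$$y\approx\Xi a^*,\qquad\Xi=2\Lambda-I,$$
and $\Xi$ is symmetric and orthogonal.

*Step 4: the projection comes from a matching.* The Friedgut–Kalai–Naor theorem [22] states that a $\pm1$-valued function on the uniform cube, with Fourier weight at most $\epsilon$ above degree one, is within squared $L^2$ distance $O(\epsilon)$ of a constant sign or a signed coordinate.

Fix $U$ and put $\epsilon_p=\mathbb E[(y_p-(\Xi a^*)_p)^2|U]$. The sign of $(\Xi a^*)_p$ is at least as close to this linear form as $y_p$ is, so the theorem applies to it with $\epsilon_p$. The form has mean zero and unit variance. The constant alternative can therefore occur only when $\epsilon_p$ is bounded below.

Let $\pi(p)$ be the position of an entry of largest modulus in row $p$ of $\Xi$, and let $s_p$ be its sign. In both alternatives, the row is within squared distance $O(\epsilon_p)$ of $s_p$ times the unit vector at $\pi(p)$. Consequently,
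$$\Pr(y_p\ne s_pa^*_{\pi(p)}|U)=O(\epsilon_p).$$

Call $p$ good if $|\Xi_{p,\pi(p)}|>0.9$. Since $\mathbb E\sum_p\epsilon_p=o(P)$, all but an expected $o(P)$ ports are good. The matrix $\Xi$ is symmetric and its rows have unit norm. So if $p$ is good, then $\pi(p)$ is good, $\pi(\pi(p))=p$ and $s_{\pi(p)}=s_p$. Redefine $\pi$ to fix the other ports. Replacing $a^*$ by $a$ affects an expected $o(P)$ further ports. ■
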